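\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\M}{\mathcal{M}}

\title{One Mechanism for Every Rank Weighting: Near Instance-Optimal Top-$c$ Selection under Pure, but Not Approximate, Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique (SVT) is often used to select the $c$ highest of $m$ scores under differential privacy (DP). Its variants are compared by their precision and recall on particular datasets. We ask whether one mechanism can nearly win all such comparisons. Our mechanisms are offline, see only integer scores of sensitivity one, and receive the items in random order. The competitor is an oracle that knows the multiset of scores and the metric, and picks the best private mechanism for them.

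Under pure DP, one polynomial-time mechanism with budget $O(\eta^{-2}\eps\log m\log^2(2c))$ is within a factor $1\pm O(\eta)$ of the $\eps$-DP oracle. This holds for both expected value and expected regret, on every score vector, and for every metric that sums nonnegative, nonincreasing rank weights. If $a$ further true positives may be lost, where $\mathrm{polylog}(m)\le a\le c$ and $\eta$ is fixed, a second mechanism attains the value guarantee with budget $O(\eps\log(2c/a))$. This is optimal up to a constant when $\eps\le1$, $m\ge12c^5$ and $c/a$ is large.

Under approximate DP there is no such mechanism, even for the F1-score alone. For $c=m/2$ and large $m$, every $(m^{1/11},m^{-1/2})$-DP mechanism has expected F1-score at most $0.55$ on some input where the $(1,m^{-10})$-DP oracle reaches $0.95$.
\end{abstract}

\section{Introduction}

The sparse vector technique (SVT)~\cite{DR14,LSL17} privately reports which queries exceed a threshold. A standard use is top-$c$ selection. Liu et al.~\cite{Liu24} improve SVT for this task with exponential noise, a threshold correction, and an appending strategy that retries rejected items. They shuffle the items and measure the F1-score and the normalized cumulative rank (NCR) on six datasets. As an empirical upper bound, they plot a noisy ranking whose noise does not grow with $c$.

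Such comparisons leave the underlying question open. \emph{How close can one mechanism come to the best accuracy that privacy permits on the dataset at hand?} Worst-case bounds~\cite{BU17,SU17} do not answer it. A mechanism designed for one dataset can put its thresholds where few scores lie. A mechanism designed for one metric can spend its whole budget on the ranks that this metric rewards. We take the best mechanism tuned in both ways as the competitor. The \emph{overhead} is the factor by which an untuned mechanism must increase its budget to compete.

Our main contributions, all for mechanisms that see only the shuffled scores, are as follows.
\begin{enumerate}
\item \textbf{One pure DP mechanism nearly matches every tuned mechanism} (Theorem~\ref{thm:fast}). Its overhead is polylogarithmic and it runs in polynomial time. The guarantee is multiplicative and covers the entire recall curve, even when the oracle's regret is exponentially small. The SVT of~\cite{Liu24}, with a common threshold, needs overhead $\Omega(c)$ for this guarantee (Proposition~\ref{prop:svt}).
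\item \textbf{The optimal overhead is logarithmic once additive slack is allowed.} To match the recall curve up to a fixed factor close to one and $a\ge\mathrm{polylog}(m)$ items, overhead $O(\log(2c/a))$ suffices (Theorem~\ref{thm:tight}). This order is necessary when $\eps\le1$, $m\ge12c^5$ and $c/a$ is large (Theorem~\ref{thm:log}).
\item \textbf{Under approximate DP the overhead is at least polynomial} (Theorem~\ref{thm:approx}). For $c=m/2$, a budget of nearly $m^{1/10}$ can leave a mechanism close to random guessing, on an input where the oracle with a constant budget is almost perfect.
\end{enumerate}
The results are asymptotic, and we have not optimized constants.

\section{Preliminaries}

\subsection{Differential Privacy}

An input is a score vector $q\in\mathbb Z^m$. Two inputs are neighbors if $\|q-q'\|_\infty\le1$. This models item counts when one record is replaced. A mechanism outputs a $c$-subset of $[m]$, where $1\le c<m$.

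\begin{definition}[Differential privacy~\cite{DR14}]
A mechanism $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(q)\in E]\le e^\eps\Pr[\M(q')\in E]+\delta$ for all neighbors $q,q'$ and all events $E$. It is $\eps$-DP, or pure DP, if $\delta=0$.
\end{definition}

We use group privacy and sequential composition. We also use the exponential mechanism~\cite{MT07}: if $u(S;q)$ has sensitivity $\Delta$, then sampling $S$ with probability proportional to $e^{u(S;q)}$ is $2\Delta$-DP.

A mechanism is \emph{symmetric} if relabeling the input relabels the output distribution in the same way. Shuffling the items makes any mechanism symmetric at no privacy cost. \emph{All mechanisms below are symmetric.}

When analyzing a fixed input, we label items by rank, so that $q_1\ge\dots\ge q_m$. By symmetry, the way ties are broken does not affect any expectation below. For a set $S$, let $s_1<s_2<\cdots$ be its members and $\bar s_1<\bar s_2<\cdots$ its non-members. The $j$th largest score inside a fixed set of items, outside it, or overall has sensitivity one. The \emph{width} of a set of items is its largest score minus its smallest.

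\subsection{Sparse Vector Technique}

AboveThreshold adds $\mathrm{Lap}(2)$ noise to a threshold and independent $\mathrm{Lap}(4)$ noise to each query in a list. It returns the first query whose noisy value reaches the noisy threshold. For queries of sensitivity $\Delta$, it is $\Delta$-DP~\cite[Theorem 3.23]{DR14}.

SVT-Exp~\cite{Liu24} uses exponential query noise, whose mean is at least $c/\eps'$ when the total budget is $\eps'$. It moves each rejected item to the end of the queue, and stops after $c$ acceptances or at a query limit.

\subsection{Utility Metric}

The number of true positives at rank $r$, and its shortfall, are
\[
\TP_r(S)=|S\cap[r]|,\qquad \Err_r(S)=\min\{r,c\}-\TP_r(S).
\]
A \emph{rank-weighted metric} has the form $\sum_{i\in S}w_i$, where $w_1\ge\dots\ge w_m\ge w_{m+1}=0$. The F1-score against the true top $c$ has $w_i=\mathbf 1[i\le c]/c$. NCR has $w_i=2(c+1-i)_+/(c(c+1))$. For nonnegative scores, the total score has $w_i=q_i$. The value of such a metric and its regret against $[c]$ are
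\begin{equation}\label{eq:metric}
\sum_r(w_r-w_{r+1})\TP_r(S)\qquad\text{and}\qquad\sum_r(w_r-w_{r+1})\Err_r(S).
\end{equation}

\begin{definition}[Oracle]
$\OPT_r=\OPT_r(q,\eps)$ is the supremum of $\E\,\TP_r(\M(q))$ over all symmetric $\eps$-DP mechanisms $\M$.
\end{definition}

The oracle may use a different mechanism for each $q$ and each $r$. By~\eqref{eq:metric}, matching $\OPT_r$ for all $r$ matches the best mechanism for every rank-weighted metric.

\subsection{Probabilistic Tools}

Let $X$ count the marked items among $N$ draws without replacement from a population with marked fraction $\theta$. Hoeffding~\cite{Hoe63} proved that, for all real $t$ and all $x>0$,
\begin{equation}\label{eq:hoeffding}
\E e^{tX}\le(1-\theta+\theta e^t)^N,\qquad \Pr[\pm(X-\theta N)\ge x]\le e^{-2x^2/N}.
\end{equation}

The $n$-subsets of $[R]$ form a distributive lattice, with $S\succeq T$ if $\TP_r(S)\ge\TP_r(T)$ for all $r$. The join $\vee$ and meet $\wedge$ take the pointwise maximum and minimum of $\TP_r$. The $j$th member of $S\wedge T$ is $\max\{s_j,t_j\}$, and its $j$th non-member is $\min\{\bar s_j,\bar t_j\}$.

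\begin{proposition}[Four functions theorem~\cite{AD78}]\label{prop:four}
Let $f_1,\dots,f_4$ be nonnegative functions on a finite distributive lattice. If $f_1(S)f_2(T)\le f_3(S\vee T)f_4(S\wedge T)$ for all $S,T$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.
\end{proposition}

A special case is \emph{Holley's inequality}. If two distributions satisfy $\mu_1(S)\mu_2(T)\le\mu_1(S\vee T)\mu_2(S\wedge T)$ for all $S,T$, then $\mu_1(U)\ge\mu_2(U)$ for every increasing event $U$. To see this, take the four functions $\mu_1,\ \mu_2\mathbf 1_U,\ \mu_1\mathbf 1_U,\ \mu_2$.

\section{Privacy Analysis on a Single Instance}\label{sec:privacy}

For a permutation $\pi$, let $\|\pi\|=\max_i|q_i-q_{\pi(i)}|$.

\begin{definition}[Smoothness]
A distribution $P$ on subsets of $[R]$ is \emph{$\eps$-smooth} if $P(\pi S)\ge e^{-\eps\|\pi\|}P(S)$ for all $S$ and all permutations $\pi$ of $[R]$.
\end{definition}

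By symmetry and group privacy, the output of an $\eps$-DP mechanism is $\eps$-smooth. Smoothness is preserved by taking complements, restricting to a prefix, and conditioning on $|S|$.

\begin{lemma}[Window inequalities]\label{lem:window}
Let $S\sim P$ be $\eps$-smooth, let $W$ have width $g$, and let $V\subseteq W$. Let $P^W$ be the law of $S$ after a uniformly random permutation of $W$. Put $x=\E|S\cap V|$ and $y=\frac{|V|}{|W|}\E|S\cap W|$. Then
\[
e^{-\eps g}P^W\le P\le e^{\eps g}P^W,\qquad e^{-\eps g}y\le x\le e^{\eps g}y,\qquad(\sqrt x-\sqrt y)^2\le\eps g .
\]
\end{lemma}

The proof is in Appendix~\ref{app:window}.

\textbf{Takeaways from Lemma~\ref{lem:window}.} First, the oracle is nearly uniform on a window whenever it selects many more than $\eps g$ items there. Second, the same holds with rejected items in place of selected ones. So a mechanism can afford mistakes inside such windows, because the oracle makes them too.

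\section{Construction}

\subsection{Overview}

We give two mechanisms. The first is efficient and has no additive slack.

\begin{theorem}[Multiplicative guarantee]\label{thm:fast}
Let $\eps>0$, $0<\eta\le1/4$ and $J=\lceil\log_2c\rceil+2$. Algorithm~\ref{alg:fast} is $(192J^2\eta^{-2}\eps\ln m)$-DP and uses $\mathrm{poly}(m)$ arithmetic operations. For every $q$ and every $r$, its output satisfies
\[
\E\,\TP_r\ge(1-4\eta)\OPT_r,\qquad \E\,\Err_r\le(1+5\eta)\bigl(\min\{r,c\}-\OPT_r\bigr).
\]
\end{theorem}

The second has a smaller overhead. We make no claim about its running time.

\begin{theorem}[Logarithmic overhead]\label{thm:tight}
Let $\eps>0$, $0<\eta\le1/4$, $L=\lceil200\eta^{-2}\ln m\rceil$ and $L^{12}\le a\le c$. Algorithm~\ref{alg:tight} is $64(1+\eta^{-1}\ln(c/a))\eps$-DP. For every $q$, with probability at least $1-\eta$, its output satisfies $\TP_r\ge(1-2\eta)\OPT_r$ for all $r$ with $\OPT_r\ge a$. In particular,
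\[
\E\,\TP_r\ge(1-3\eta)\OPT_r-a\qquad\text{for every }r.
\]
\end{theorem}

If $\eta c\ge L^{12}$, we may take $a=\eta c$. The expected F1-score and NCR are then both within $5\eta$ of their optima, with an overhead that depends only on $\eta$. The proofs are in Appendices~\ref{app:fast} and~\ref{app:tight}.

\subsection{Selection with a Three-Term Score}

\begin{algorithm}[ht]
\caption{Top-$c$ selection with a three-term score.}\label{alg:fast}
$\lambda=32J^2\eta^{-2}\eps\ln m$; \ $\rho=4\ln m/\lambda$\;
Define $\psi(S)=\min_{j\le c}(q_{s_j}+2\rho j)$ and $\phi(S)=\psi(S)+q_{s_c}-q_{\bar s_1}$\;
Output a $c$-subset $S$ with probability proportional to $e^{\lambda\phi(S)}$\;
\end{algorithm}

The last two terms of $\phi$ compare the worst selected item with the best rejected one, as in the canonical loss of~\cite{SL22}. The term $\psi$ rewards good leading items even when most of the output must be poor. We show that exchanging $k$ items of the output rarely raises $\phi$ by much more than $\rho k$. This confines the mistakes to windows of the kind described in Section~\ref{sec:privacy}.

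\subsection{Target Selection with SVT}

For $n$-subsets $H,S$ of $[R]$, define the deficit of $S$ against the \emph{target} $H$ by
\[
D_H(S)=\max\Bigl\{0,\ \max_j(q_{h_j}-q_{s_j}),\ \max_j(q_{\bar s_j}-q_{\bar h_j})\Bigr\}.
\]
A target is a set of ranks, so $D_H$ has sensitivity two. Call $H$ \emph{simple} if it is a union of at most $3L^5$ intervals. With $\lambda=4\eps$, let
\begin{equation}\label{eq:mu}
\mu_{R,H}(S)\ \propto\ \exp\bigl(-\lambda D_{[n]}(S)-\lambda D_H(S)\bigr)
\end{equation}
on the $n$-subsets of the ranks $[R]$.

The key step (Lemma~\ref{lem:target}) shows that, for large $n$, every smooth distribution is nearly matched at a given rank by $\mu_{R,H}$ for some simple $H$. There are few simple targets, so SVT can find one. We find one target for each scale of $\TP_r$ and add the deficits. By Holley's inequality, the targets do not harm each other.

\begin{algorithm}[ht]
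\caption{Top-$c$ selection with targets chosen by SVT.}\label{alg:tight}
$v_k=c(1-\eta)^k$; \ $K=\min\{k\ge1:v_k\le a\}$\;
$n_0=c$; \ $n_{k+1}=\lceil(1-\eta-4/L)n_k\rceil$; \ $R_0=m$; \ $\lambda=4\eps$\;
\For{$k=0,\dots,K-1$}{
$R=R_k$; \ $n=\max\{n_k,c-m+R\}$; \ $F=$ the last $c-n$ ranks of $[m]$\;
List the pairs $(r,H)$ with $n_{k+1}\le r\le R$ and $H$ a simple $n$-subset of $[R]$, by increasing $r$\;
Run AboveThreshold with threshold $2L^7$ on the queries $\min\{3L^7,-\ln\mu_{R,H}(\TP_r<n_{k+1})\}$\;
Let $(r,H)$ be the returned pair, or $(R,[n])$ if none is returned\;
$R_{k+1}=r$; \ $G_k=[n]\cup F$; \ $H_k=H\cup F$\;
}
Output a $c$-subset $S$ with probability proportional to $\exp\bigl(-\lambda\sum_k(D_{G_k}(S)+D_{H_k}(S))\bigr)$\;
\end{algorithm}

\section{Evaluation}

Our evaluation is analytical. The proofs are in Appendices~\ref{app:svt}, \ref{app:log} and~\ref{app:approx}.

\subsection{The SVT Baseline}

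\begin{proposition}\label{prop:svt}
Let $\eps\le1$, $m\ge2c$ and $q_i=-i\lceil12/\eps\rceil$. Then $c-\OPT_c\le1$. Run SVT-Exp on the shuffled items with budget $\eps'$, a common threshold, and no resampling of the threshold noise. For any threshold, correction term and number of traverses,
\[
\E\,\Err_c\ge\tfrac1{30}\min\bigl\{c,\lfloor c\eps/(13\eps')\rfloor\bigr\}.
\]
\end{proposition}

\subsection{Optimality of the Logarithmic Overhead}

\begin{theorem}\label{thm:log}
Let $\eps\le1$, $m\ge12c^5$ and $a\ge1$. There is an input $q$ with the following property. Any $\eps'$-DP mechanism with $\E\,\TP_r\ge\frac12\OPT_r(q,\eps)-a$ on $q$ for all $r$ has
\[
\eps'\ge\frac{\eps}{11}\Bigl(\frac1{64}\ln\frac c{9a}-2\Bigr).
\]
\end{theorem}

This bound holds even if the mechanism knows the multiset of scores. So the logarithm is the cost of serving all metrics at once.

\subsection{Impossibility under Approximate Differential Privacy}

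\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ such that the following holds. Let $0<\eps\le1$, $0<\delta\le0.01$ and $m=2c$, and suppose that
\[
\eps'+\ln m\le\frac{m^{1/10}}{C}\Bigl(\frac{\eps}{\ln(1/\delta)}\Bigr)^3 .
\]
For every $(\eps',m^{-1/2})$-DP mechanism there is an input on which its expected F1-score is at most $0.55$, while some $(\eps,\delta)$-DP mechanism has expected F1-score at least $0.95$.
\end{theorem}

The hard inputs contain many score intervals with few items in them. The oracle checks privately that its input is close to the expected one. It then lowers the selection probability slightly across each such interval, which is cheap because few items are affected. A mechanism that does not know the intervals would reveal too many of them by using them.

\section{Related Work}

Lyu et al.~\cite{LSL17} study SVT with retraversal for top-$c$ selection. Liu et al.~\cite{Liu24} develop the variant whose evaluation motivates our benchmark. Other methods include peeling~\cite{DRo19} and joint exponential mechanisms. Shekelyan and Loukides~\cite{SL22} introduce the loss $q_{\bar s_1}-q_{s_c}$. Gillenwater et al.~\cite{GJMR22} use $\max_j(q_j-q_{s_j})$ on ordered outputs, and our deficit $D_H$ adapts their loss to other targets. These works give error bounds and experiments, but no comparison with all mechanisms on each input. The lower bounds of~\cite{BU17,SU17} concern the worst case.

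The closest optimality result that we know is for $c=1$. McKenna and Sheldon~\cite{MS20} prove that permute-and-flip is Pareto optimal, on a lattice of scores, among symmetric, shift-invariant and monotone mechanisms. Asi and Duchi~\cite{AsD20} study instance optimality against local minimax and unbiased benchmarks. Competing with an oracle that knows the input up to relabeling is familiar from non-private distribution estimation~\cite{OS15,VV16}.

We borrow several techniques. Liu and Talwar~\cite{LT19} apply SVT to log-odds of the outputs of private mechanisms. Theorem~\ref{thm:log} is a packing argument in the tradition of~\cite{HT10}. In Theorem~\ref{thm:approx}, the oracle uses propose-test-release~\cite{DL09}, which Zhu and Wang~\cite{ZW22} apply to a single large gap. The bound on the number of revealed intervals is a form of fingerprinting~\cite{BUV14,SU17}.

\section{Conclusion}

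For offline top-$c$ selection from shuffled scores, tuning a pure DP mechanism to the data and the rank weights is worth at most a polylogarithmic factor in budget, up to a factor $1\pm O(\eta)$ in accuracy. Under approximate DP it can be worth a polynomial factor. One gap remains in the pure case. Without additive slack, and for fixed $\eta$, our bounds on the overhead are $\Omega(\log c)$ for $m\ge12c^5$ and $O(\log m\log^2(2c))$.

\appendix

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Every permutation of $W$ has norm at most $g$. Averaging over them gives the first claim, and taking the expectation of $X=|S\cap V|$ gives the second.

For the third claim we may assume $x,y>0$. The count $N=|S\cap W|$ has the same law under $P$ and $P^W$. By Jensen's inequality, the first claim and~\eqref{eq:hoeffding},
\[
t\,\E[X\mid N]\le\ln\E[e^{tX}\mid N]\le\eps g+\tfrac{|V|}{|W|}N(e^t-1).
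\]
Hence $tx-y(e^t-1)\le\eps g$ for all real $t$. Take $e^t=\sqrt{x/y}$ and use $t\ge1-e^{-t}$. \qed

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

The parameters of Algorithm~\ref{alg:fast} satisfy $8J^2\eps\rho=\eta^2$. We first chain the window inequalities.

\begin{lemma}\label{lem:chain}
Let $S$ be $\eps$-smooth. Let $V_1\subset\dots\subset V_N$ with $|V_v|=v$, and put $d(v)=\E|S\cap V_v|/v$. Fix $u\le N$, $\kappa>0$ and $\xi\ge3\rho$. Suppose that $V_v$ has width at most $\xi+2\rho\min\{\kappa v,c\}$ for all $v\ge u$. Then
\[
e^{-2\eps\xi}\bigl(\sqrt{d(N)}-\eta\sqrt\kappa\bigr)_+^2\le d(u)\le e^{2\eps\xi}\bigl(\sqrt{d(N)}+\eta\sqrt\kappa\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $u_0$ be the largest $v\in[u,N]$ with $2\rho\kappa v\le\xi$, or $u$ if there is none. By Lemma~\ref{lem:window}, $d(u)$ and $d(u_0)$ are within a factor $e^{2\eps\xi}$. Every $v>u_0$ has $\xi<2\rho\kappa v$, and so $\kappa v>1$.

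Put $u_i=\min\{2^iu_0,N\}$ for $i<J$, and $u_J=N$. We claim that if $u_i<N$, then $V_{u_{i+1}}$ has width at most $8\rho\kappa u_i$. For $i<J-1$, the width is at most $4\rho\kappa u_{i+1}$ and $u_{i+1}\le2u_i$. For $i=J-1$, we have $\kappa u_i\ge2^{J-2}\ge c$, so the width is at most $\xi+2\rho c\le4\rho\kappa u_i$.

Lemma~\ref{lem:window} now gives $|\sqrt{d(u_i)}-\sqrt{d(u_{i+1})}|\le\sqrt{8\eps\rho\kappa}=\eta\sqrt\kappa/J$. Sum over the $J$ steps.
\end{proof}

\textbf{Privacy and running time.} The score $\phi$ has sensitivity three, so the algorithm is $6\lambda$-DP. Each of $\psi$, $q_{s_c}$ and $-q_{\bar s_1}$ takes at most $cm$ values. So $e^{\lambda\phi}$ is a nonnegative combination of polynomially many indicators of events $\{\psi\ge x,\ q_{s_c}\ge y,\ q_{\bar s_1}\le y'\}$. Each nonempty event of this kind is described by an upper bound on every $s_j$. Dynamic programming counts and samples such sets.

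\textbf{Step 1: repairs gain little.} Let $\nu$ be the output law and let $k^*=|[c]\setminus S|$. For $0\le k\le k^*$, obtain $S^k$ from $S$ by adding its first $k$ non-members and deleting its last $k$ members. None of the three terms of $\phi$ decreases. Put
\[
z=\max_{0\le k\le k^*}\bigl(\phi(S^k)-\phi(S)-\rho k\bigr)\ge0 .
\]
The map $S\mapsto S^k$ is at most $m^{2k}$-to-one. Therefore
\begin{equation}\label{eq:mgf}
\E e^{\lambda z}\le\sum_k\sum_{S:\,k^*\ge k}\nu(S^k)e^{-\lambda\rho k}\le\sum_{k\ge0}m^{-2k}\le2 .
\end{equation}
The definition of $z$, applied to $k<k^*$ and to $k^*$, gives
\begin{equation}\label{eq:repair}
q_{\bar s_1}-q_{\bar s_{k+1}}\le z+\rho k,\qquad q_{s_{c-k}}-q_{s_c}\le z+\rho k,\qquad q_{\bar s_1}-q_{s_c}\le z+\rho k^* .
\end{equation}
We also claim that
\begin{equation}\label{eq:psi}
\psi(S)\ge q_{\bar s_1}-4z-\rho .
\end{equation}
Let $k=\lfloor z/\rho\rfloor+1$. If $k>k^*$, then $\psi(S)\ge q_{s_c}\ge q_{\bar s_1}-2z$. Otherwise, the $j$th member of $S^k$ is $j$ for $j\le\bar s_k$ and is $s_{j-k}$ for larger $j$. Hence
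\[
\min\{q_{\bar s_k},\ \psi(S)+2\rho k\}\le\psi(S^k)\le\psi(S)+z+\rho k .
\]
Since $\rho k>z$, the minimum is $q_{\bar s_k}$. By~\eqref{eq:repair} this is at least $q_{\bar s_1}-2z$, which proves~\eqref{eq:psi}.

\textbf{Step 2: a random window.} For the analysis, draw independent exponential variables $E_1,E_2$ of rate $\lambda$. Put $y_+=q_{\bar s_1}+E_1$ and $y_-=q_{s_c}-E_2$. Let $b_0$ count the scores above $y_+$, and let $b_1$ count those at least $y_-$. Given $(y_+,y_-)$, the law of $S$ is proportional to $e^{\lambda\psi(S)}$ on the sets with $[b_0]\subseteq S\subseteq[b_1]$.

Write $W=(b_0,b_1]$, $A=c-b_0$, $B=b_1-c$ and $N=A+B$. If $A$ or $B$ is zero, then $S=[c]$ is optimal. Assume that $A,B\ge1$, and put $Z=z+E_1+E_2$. By~\eqref{eq:repair}, $W$ has width at most $Z+\rho k^*\le Z+\rho c$. Moreover, for $r\in W$,
\begin{align}
q_{b_0+1}-q_r&\le Z+\rho\,|[r]\setminus S|,\label{eq:w1}\\
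q_r-q_{b_1}&\le Z+\rho\,|S\cap[r,b_1]|,\label{eq:w2}\\
q_{b_0+1}-q_r&\le4Z+3\rho+2\rho\,\TP_r(S).\label{eq:w3}
\end{align}
For~\eqref{eq:w1} and~\eqref{eq:w2}, let $k$ be the count on the right. If $k\ge k^*$, use the width of $W$. Otherwise use~\eqref{eq:repair}, with $\bar s_{k+1}>r$ and $s_{c-k}<r$ respectively. For~\eqref{eq:w3}, let $j=\TP_r(S)$. If $j=c$, use the width of $W$. Otherwise $q_r\ge q_{s_{j+1}}\ge\psi(S)-2\rho(j+1)$, and~\eqref{eq:psi} applies.

Let $\E'$ denote expectation given $(y_+,y_-)$, and put $\xi=\E'[4Z+3\rho]$. Replacing a member by a better item never decreases $\psi$. So the conditional inclusion probabilities are nonincreasing along $W$, with average $A/N$. The left sides of~\eqref{eq:w1}--\eqref{eq:w3} are fixed under the conditioning, so we may apply $\E'$ to the right sides.

\textbf{Step 3: comparison.} Let $S^*$ be the output of any $\eps$-DP mechanism. If $r\le b_0$ or $r\ge b_1$, then $\Err_r(S)=0$. Let $b_0<r<b_1$.

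\emph{Shortfall for $r\le c$.} Let $V_v$ be the first $v$ items of $W$. Put $u=r-b_0$, $\kappa=B/N$ and $h=\E|[b_0]\setminus S^*|$. We have $\E'|V_v\setminus S|\le\kappa v$. By~\eqref{eq:w1} and the width of $W$, Lemma~\ref{lem:chain} applies to the complement of $S^*$. The set $S^*$ misses at least $B$ items of $[b_1]$, so $d(N)\ge d_0:=(B-h)_+/N$. Since $d_0\le\kappa$, we have $(\sqrt{d_0}-\eta\sqrt\kappa)_+^2\ge d_0-2\eta\kappa$. Also $h+ud_0\ge\kappa u$. Thus
\begin{equation}\label{eq:err}
\E\,\Err_r(S^*)=h+u\,d(u)\ge e^{-2\eps\xi}(1-2\eta)\kappa u\ge e^{-2\eps\xi}(1-2\eta)\,\E'\Err_r(S).
\end{equation}

\emph{Shortfall for $r>c$.} Let $V_v$ be the last $v$ items of $W$. Put $u=b_1-r$, $\kappa=A/N$ and $h=\E|S^*\setminus[b_1]|$. Now $\E'|V_v\cap S|\le\kappa v$. By~\eqref{eq:w2}, Lemma~\ref{lem:chain} applies to $S^*$ itself, with $d(N)\ge(A-h)_+/N$. The same computation gives~\eqref{eq:err}.

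\emph{True positives.} Take $V_v$, $u$ and $h$ as in the first case, now for any $r\in(b_0,b_1)$. Put $T=\E'\TP_r(S)$ and $\kappa=T/u$. The ratio $\E'\TP_{b_0+v}(S)/v$ is nonincreasing in $v$. So by~\eqref{eq:w3}, Lemma~\ref{lem:chain} applies to $S^*$. We have $u\,d(N)\le u(A+h)/N\le T-b_0+h\le T$. Hence
\begin{equation}\label{eq:tp}
\E\,\TP_r(S^*)=b_0-h+u\,d(u)\le b_0-h+e^{2\eps\xi}(T-b_0+h+3\eta T)\le e^{2\eps\xi}(1+3\eta)T .
\end{equation}

\textbf{Step 4: averaging.} The outer inequalities in~\eqref{eq:err} and~\eqref{eq:tp} also hold in the cases where $S$ is optimal at $r$. Put $\theta=8\eps/\lambda\le\eta^2/11$, and note that $\eps\rho\le\eta^2/32$. By Jensen's inequality and~\eqref{eq:mgf},
\[
\E e^{2\eps\xi}\le e^{6\eps\rho}\,\E e^{\theta\lambda Z}\le e^{6\eps\rho}\,2^\theta(1-\theta)^{-2}\le e^{\eta^2}.
\]
It follows that $\E e^{-2\eps\xi}\ge e^{-\eta^2}$. Averaging gives the factors $e^{\eta^2}/(1-2\eta)\le1+5\eta$ and $e^{-\eta^2}/(1+3\eta)\ge1-4\eta$. \qed

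\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

The deficit $D_H$ is nonincreasing on the lattice and vanishes on every $S\succeq H$. It also satisfies $D_H(S\wedge T)=\max\{D_H(S),D_H(T)\}$. So $f=e^{-\lambda D_H}$ is nondecreasing and log-supermodular, that is, $f(S)f(T)\le f(S\vee T)f(S\wedge T)$. Throughout, $L\ge\max\{100,\ln(m+1)\}$.

\begin{lemma}[Fixing the size]\label{lem:size}
Let $P$ be $\eps$-smooth on subsets of $[R]$, with $\E_P|S|\le v$. Let $1\le n\le\min\{v,R\}$ be an integer, and let $r\le R$. There is a $2\eps$-smooth distribution on the $n$-subsets of $[R]$ with $\E\,\TP_r\ge(n/v)\,\E_P\TP_r-\sqrt n$.
\end{lemma}

\begin{proof}
Keep each member independently with probability $n/v$. The result is $\eps$-smooth, and is a mixture of $\eps$-smooth laws of fixed size. Maximize $\E\,\TP_r$ over mixtures of these laws with expected size at most $n$. This linear program has an optimal solution $\theta P_1+(1-\theta)P_2$ with at most two components. Its value is at least $(n/v)\E_P\TP_r$.

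Draw $S_1\sim P_1$ and $S_2\sim P_2$ independently. For each item independently, copy its membership from $S_1$ with probability $\theta$, and from $S_2$ otherwise. Given $S_1$ and $S_2$, the size has mean at most $n$ and variance at most $n$. Add or delete uniformly random items to reach size $n$. At most $\sqrt n$ items are deleted in expectation. The procedure commutes with permutations and uses two independent $\eps$-smooth samples, so its output is $2\eps$-smooth.
\end{proof}

\begin{lemma}[Simple targets suffice]\label{lem:target}
Let $n\ge4L^{11}$ and $r\le R\le m$, and let $P$ be $2\eps$-smooth on the $n$-subsets of $[R]$. There is a simple $H$ with
\[
\mu_{R,H}\bigl(\TP_r<\E_P\TP_r-1-3n/L\bigr)\le4e^{-n/L^4}.
\]
\end{lemma}

\begin{proof}
We may assume $n<R$. Put $\eps_1=2\eps$, so that $\lambda=2\eps_1$. Put $\beta=n/L^4\ge4L^7$ and $z_0=\beta/\eps_1$. Let $M=\{i\le R:|q_i-q_n|\le L^5z_0\}$. Split $M$ by the value of $\lfloor q_i/z_0\rfloor$ into at most $2L^5+1$ \emph{cells}, each of width at most $z_0$. The \emph{class} of a set consists of the sets that agree with it outside $M$ and have the same count in every cell. For $0\le r_1<r\le r_2\le R$, define the interpolation
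\[
I_{r_1,r_2}(S)=\frac{r_2-r}{r_2-r_1}\TP_{r_1}(S)+\frac{r-r_1}{r_2-r_1}\TP_{r_2}(S).
\]

\emph{Choice of the target.} We claim that some set $T$ in the support of $P$, with class $\mathcal A$, has the following properties.
\begin{enumerate}
\item[(a)] $\TP_r(T)\ge\E_P\TP_r-1$.
\item[(b)] $P(\mathcal A)\ge e^{-\beta}P(\mathcal O)$, where $\mathcal O$ is the event of agreeing with $T$ outside $M$.
\item[(c)] $\TP_r(T)\le I_{r_1,r_2}(T)+n/L$ whenever $(r_1,r_2]$ contains $r$ and has width at most $10Lz_0$.
\end{enumerate}
Draw $T\sim P$. Since $\TP_r\le n$, (a) holds with probability at least $1/(n+1)\ge e^{-L}$. There are at most $e^{3L^6}$ vectors of cell counts, so (b) fails with probability at most $e^{3L^6-\beta}$. By Lemma~\ref{lem:window} and~\eqref{eq:hoeffding}, (c) fails with probability at most $m^2e^{10L\beta-2n/L^2}$. The last two bounds sum to less than $e^{-L}$, which proves the claim.

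Partition $[R]$ into the cells, the part above $M$ and the part below $M$. Let $H$ have the same count as $T$ in each part, placed at the end of that part. Then $H$ is simple, and $S'\succeq H$ for all $S'\in\mathcal A$. Write $\mu=\mu_{R,H}$.

\emph{The deficit is small.} Call $S$ \emph{locked} if $D_{[n]}(S)\le L^5z_0$. A locked set contains every item above $M$ and none below $M$. In~\eqref{eq:mu}, the set $[n]$ has weight one and each unlocked set has weight at most $e^{-2nL}$. There are at most $e^{nL}$ sets, so $\mu(\text{unlocked})\le e^{-nL}$.

Let $\mathcal B_z$ consist of the locked sets with $D_H\le z$. Take $S\in\mathcal B_z$ and $S'\in\mathcal A$. Since $S$ is locked, $S\wedge S'$ agrees with $S'$ outside $M$, and so lies in $\mathcal O$. If the $j$th members of $S'$ and $S\wedge S'$ differ, they are $s'_j<s_j$ with $s'_j\in M$. Then $h_j$ is in the cell of $s'_j$, and
\begin{equation}\label{eq:move}
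q_{s'_j}-q_{s_j}\le z+z_0 .
\end{equation}
In the same way, corresponding non-members differ in score by at most $z+z_0$. So a permutation of norm at most $z+z_0$ takes $S'$ to $S\wedge S'$. Any two sets in $\mathcal A$ differ by a permutation of norm at most $z_0$. Thus
\[
P(S\wedge S')\ge e^{-\eps_1(z+2z_0)}P(\mathcal A)/|\mathcal A| .
\]
Summing over the family $\mathcal C_z$ of all such meets and using (b) gives $|\mathcal C_z|\le e^{\eps_1z+3\beta}|\mathcal A|$.

Let $f=e^{-\lambda D_{[n]}}$. Apply Proposition~\ref{prop:four} to $f\mathbf 1_{\mathcal B_z}$, $\mathbf 1_{\mathcal A}$, $f\mathbf 1_{\{D_H=0\}}$ and $\mathbf 1_{\mathcal C_z}$. We obtain
\[
\sum_{\mathcal B_z}f\le e^{\eps_1z+3\beta}\sum_{\{D_H=0\}}f .
\]
The sum on the right is at most the normalizing constant of $\mu$. Writing $e^{-\lambda D}=\int_D^\infty\lambda e^{-\lambda z}\,dz$, we get
\[
\mu(\text{locked},\ D_H>4z_0)\le\int_{4z_0}^\infty\lambda e^{-\lambda z}e^{\eps_1z+3\beta}\,dz=2e^{-\beta}.
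\]

\emph{From scores to ranks.} For $S\in\mathcal B_{4z_0}$, inequality~\eqref{eq:move} with $S'=T$ shows that $q_{s_j}\ge q_{t_j}-5z_0$ for every $j$. Consider the disjoint score intervals $[y,y+5z_0)$ with $y=q_r+5kz_0$, $k\in[L]$. One of them contains at most $n/L$ members of $T$. For this $y$, let $r_1<r$ count the items of $[R]$ with score at least $y$. Choose $r_2\ge r$ in the same way from $y=q_r-5kz_0$, $k\in[L]$.

Then $(r_1,r_2]$ has width at most $10Lz_0$, and $\TP_{r_i}(S)\ge\TP_{r_i}(T)-n/L$ for $i=1,2$. By (a) and (c), every $S\in\mathcal B_{4z_0}$ has
\[
I_{r_1,r_2}(S)\ge\E_P\TP_r-1-2n/L .
\]
Finally, condition $\mu$ on the part of $S$ outside $(r_1,r_2]$. The conditional law has a nondecreasing density, so it dominates the uniform law by Holley's inequality. By~\eqref{eq:hoeffding}, $\mu(\TP_r<I_{r_1,r_2}-n/L)\le e^{-2n/L^2}$. The three failure probabilities sum to at most $4e^{-\beta}$.
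\end{proof}

\textbf{Privacy.} Sorting does not increase $\ell_\infty$ distance. So between neighbors, the probability of any event under $\mu_{R,H}$ changes by a factor of at most $e^{8\lambda}$. Each call to AboveThreshold is therefore $8\lambda$-DP. The final sample is $8K\lambda$-DP. The total is $64K\eps$, and $K\le1+\eta^{-1}\ln(c/a)$.

\textbf{Parameters.} We have $L\ge8K/\eta$ and $v_K\ge(1-\eta)a$. Hence, for $k\le K$,
\[
n_k\ge v_k(1-8/L)^k\ge(1-\eta)v_k\ge a/2\ge4L^{11}.
\]
It follows that $n_{k+1}\le(1-\eta)n_k$, and so $n_k\le v_k$. The algorithm maintains $R_k\ge n_k$. So in each round $n\le R$ and $F\subseteq(R,m]$.

\textbf{SVT finds good targets.} Each list has at most $e^{7L^6}$ pairs. With probability at least $1-\eta/2$, all Laplace variables have absolute value below $L^7/2$. Assume this. Then any query of value $3L^7$ that is reached is accepted. The pair $(R,[n])$ has this value, so some pair is returned. The returned query has value at least $L^7$, that is,
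\begin{equation}\label{eq:accepted}
\mu_{R,H}(\TP_{R_{k+1}}<n_{k+1})\le e^{-L^7}.
\end{equation}

The sequence $\OPT_r$ rises from $\OPT_0=0$ to $\OPT_m=c$ in steps between $0$ and $1$. Put $R_0^*=m$ and $R_k^*=\min\{r:\OPT_r\ge v_k\}$ for $k\ge1$. Then $\OPT_{R_k^*}\le v_k+1$. We show by induction that $R_k\le R_k^*$.

In round $k$, there is nothing to prove if $R\le R^*_{k+1}$. Otherwise put $r=R^*_{k+1}$, so that $n_{k+1}\le r<R$. Take an $\eps$-DP mechanism with $\E\,\TP_r\ge v_{k+1}-1$, and restrict its output to $[R]$. The expected size is at most $\OPT_R\le v_k+1$. Also $n\le v_k+1$, because $c-m+R\le\OPT_R$. Lemma~\ref{lem:size} gives a $2\eps$-smooth law on $n$-subsets with
\[
\E\,\TP_r\ge n\,\frac{v_{k+1}-1}{v_k+1}-\sqrt n\ge(1-\eta)n-2-\sqrt n .
\]
Since $3+\sqrt n\le n/L$, Lemma~\ref{lem:target} gives a simple $H$ with $\mu_{R,H}(\TP_r<n_{k+1})\le4e^{-4L^7}$. The query for $(r,H)$ has value $3L^7$, so $R_{k+1}\le r$.

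\textbf{The targets combine.} Fix the selected targets, and let $\nu$ be the law of the final sample. Put $U_k=\{\TP_{R_k}\ge n_k\}$. In the notation of round $k$, this event equals $\{\TP_R\ge n\}$.

Let $\nu_k$ be the law of $S_0\cup F$, where $S_0\sim\mu_{R,H}$. It is proportional to $e^{-\lambda(D_{G_k}+D_{H_k})}$ on the sets whose part in $(R,m]$ is $F$. Take $S\in U_k$ and $T$ in the support of $\nu_k$. For $i\ge R$ we have $\TP_i(T)=\max\{n,c-m+i\}\le\TP_i(S)$. So $S\wedge T$ is in the support of $\nu_k$, and $S\vee T\in U_k$.

The $k$th factor of $\nu$ is log-supermodular, and the other factors are nondecreasing. Holley's inequality therefore applies to $\nu(\cdot\mid U_k)$ and $\nu_k$. By~\eqref{eq:accepted}, $\nu(U_{k+1}\mid U_k)\ge1-e^{-L^7}$. Since $U_0$ always holds, all the $U_k$ hold with probability at least $1-Ke^{-L^7}\ge1-\eta/2$.

Suppose that they do, and that $\OPT_r\ge a$. Let $k\ge1$ be least with $\OPT_r\ge v_k$. Then $k\le K$, $r\ge R_k^*\ge R_k$ and $\OPT_r\le v_{k-1}$. Hence $\TP_r\ge n_k\ge(1-\eta)^2\OPT_r$. \qed

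\section{Proof of Proposition~\ref{prop:svt}}\label{app:svt}

Put $d=\lceil12/\eps\rceil\le13/\eps$. Sampling with weights $\exp(-\frac\eps4(q_{\bar s_1}-q_{s_c})_+)$ is $\eps$-DP. At most $\ell2^{\ell-1}$ sets have $s_c-\bar s_1=\ell\ge1$. Each has weight at most $e^{-3\ell}$ and $\Err_c\le\ell$. Hence $c-\OPT_c\le\sum_\ell\ell^22^{\ell-1}e^{-3\ell}<1$.

For SVT-Exp, condition on the threshold noise. Item $i$ is then accepted in each traverse with a fixed probability $p_i>0$, nonincreasing in $i$. Let $k$ be the minimum in the statement, and assume $k\ge1$. The noise has mean at least $kd$, so the $p_i$ with $c-k<i\le c+k$ are within a factor $e^2$ of each other.

Realize the shuffle by independent uniform variables $U_i\in[0,1]$. Give item $i$ the key $U_i$ plus the number of rejections it would receive before its first acceptance. The keys are independent, and the output is contained in the set of $c$ smallest keys. For an integer $n\ge0$ and $u\in[0,1]$, the key is at most $n+u$ with probability $1-(1-p_i)^n(1-up_i)$. This is nondecreasing and concave in $p_i$, and vanishes at zero.

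Call an item \emph{early} if its key is at most the median of the key of item $c-k+1$, and \emph{late} otherwise. Let $X$ count the late items in $(c-k,c]$, and $Y$ the early items in $(c,c+k]$. These counts are independent, with $\E X\ge k/2$ and $\E Y\ge k/(2e^2)$. The $c$ smallest keys include either no late item or all early items. So $\Err_c\ge\min\{X,Y\}\ge XY/k$, whose expectation is at least $k/30$. \qed

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

Put $d=\lceil10/\eps\rceil\le11/\eps$. For $x=1,\dots,2c+c^2$, let level $x$ consist of $2cx$ items of score $-dx$. This uses at most $12c^5$ items. The remaining items share one sufficiently low score. Let $X_y$ count the selected items in levels up to $y$.

\textbf{The oracle.} Fix $j\le c$. Select $j$ items one at a time, without replacement, with weights $e^{\eps q_i/(2j)}$. Then fill the output uniformly at random. This is $\eps$-DP.

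Put $t=\eps d/2\ge5$. At each of the $j$ steps, the available items in levels up to $j$ have total weight at least $cj^2e^{-t}/2$. The levels beyond $2j$ have weight at most $2cj^2\sum_{k\ge2}(k+1)e^{-tk}$, which is less than a tenth of this. The same holds for the remaining items if their score is low enough. So this mechanism has $\E X_{2j}\ge j/2$.

The mechanism in the theorem therefore has $\E X_{2j}\ge j/8$ for $8a\le j\le c$. Let $\Gamma$ be the sum of $\ln(1+1/x)$ over the selected items in levels $x\le2c$. Since $\ln(1+1/x)\ge\frac18\sum_{j\ge x/2}j^{-2}$,
\[
\E\Gamma\ge\frac18\sum_{j\le c}\frac{\E X_{2j}}{j^2}\ge\frac1{64}\ln\frac c{9a}.
\]

\textbf{Packing.} Some level $x_0\in(2c,2c+c^2]$ meets the output with probability at most $1/c$. Let $\mathcal E$ be the event that it does not. Since $\Gamma\le c$, we have $\E[\Gamma\mathbf 1_{\mathcal E}]\ge\E\Gamma-1$.

The \emph{type} of a set is its vector of counts by score. Sets of one type are equally likely. For a type $\tau$ in $\mathcal E$, obtain $\tau^+$ by moving the count of each level $x<x_0$ to level $x+1$. This map is injective. Since $\binom{2c(x+1)}{n}\ge(1+1/x)^n\binom{2cx}{n}$, there are at least $e^\Gamma$ times as many sets of type $\tau^+$ as of type $\tau$.

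Swap each member in a level $x<x_0$ with a distinct non-member of the next level. This permutation has norm at most $d$ and takes a set of type $\tau$ to one of type $\tau^+$. Hence $\Pr[\tau^+]\ge e^{\Gamma-\eps'd}\Pr[\tau]$. Summing gives $\E[e^\Gamma\mathbf 1_{\mathcal E}]\le e^{\eps'd}$. By Jensen's inequality, $\exp\E[\Gamma\mathbf 1_{\mathcal E}]\le1+e^{\eps'd}$. Thus $\eps'd\ge\E\Gamma-2$. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Put
\[
s=\lceil2\ln(1/\delta)/\eps\rceil,\qquad w=16s,\qquad L=\lceil\eps'+\ln m\rceil,
\]
\[
n=10^6L^3w^8,\qquad G=10^7nw,\qquad N=10^6G^2w^2L .
\]
Then $GwN=10^{45}L^{10}w^{30}$. For large enough $C$, the hypothesis gives $m\ge200GwN$.

\textbf{The inputs.} The \emph{depth} of an item is minus its score. We partition the items into fixed groups, whose depths depend on a vector $g\in[w]^G$.
\begin{itemize}
\item For $0\le k\le G$, \emph{anchor} $k$ has depth $kw$. For $0<k<G$ it has $N$ items.
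\item For $k\in[G]$ and $1\le i<w$, \emph{bridge} $(k,i)$ has $n$ items of depth $(k-1)w+i$.
\item For $k\in[G]$ and $1\le i<w$, \emph{pile} $(k,i)$ has $N$ items of depth $(k-1)w+\max\{i,g_k\}$.
\end{itemize}
The sizes listed sum to an even number that is at most $0.01m$. Anchors $0$ and $G$ share the other items equally, and we break ties so that anchor $G$ comes last. Call this input $q^g$. If $\|g-g'\|_\infty\le1$, then $q^g$ and $q^{g'}$ are neighbors.

Call $g$ \emph{good} if at least $G/4$ of its entries exceed $w/2$. A uniformly random $g$ is good with probability at least $1-e^{-G/8}\ge0.99$.

\textbf{The oracle succeeds on every good input.} Choose $G/4$ indices $k$ with $g_k>8s$. For each, call the depth interval $(k-1)w+[3s,5s]$ a \emph{ramp}. Every anchor and pile is at distance at least $3s$ from every ramp. Let $p$ be the function of depth that falls from $0.99$ to $0.01$, at a common slope on the ramps, and is constant between and beyond them. Its slope is at most $32/(Gw)$ in absolute value.

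On input $q$, let $\Delta(q)$ be the $\ell_\infty$ distance between the sorted versions of $q$ and $q^g$. This has sensitivity one. The mechanism tests whether $\Delta(q)+\mathrm{Lap}(2/\eps)\le s$. If the test fails, it outputs a uniformly random $c$-subset. Otherwise it selects each item independently, with the probability that $p$ assigns to its depth. It then adds or deletes uniformly random items to reach size $c$. This mechanism is symmetric.

For privacy, take neighbors $q,q'$. If $\Delta\ge2s$ for both, each passes the test with probability at most $\delta/2$. The outputs are then within total variation distance $\delta$.

Otherwise $\Delta\le2s$ for both. An item whose selection probability changes lies on a ramp in $q$, so sorting matches it to a bridge item of $q^g$. There are at most $Gwn$ such items. Each has log-likelihood ratio at most $\eps_0=3200/(Gw)$ in absolute value, with mean at most $2\eps_0^2$. Put $\sigma^2=Gwn\eps_0^2\le4/w^2$. By Hoeffding's inequality for independent variables, except with probability $\delta$, the total log-likelihood ratio is at most
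\[
2\sigma^2+\sigma\sqrt{2\ln(1/\delta)}\le\eps/2 .
\]
The test costs another $\eps/2$. So the mechanism is $(\eps,\delta)$-DP on all inputs.

On $q^g$, the test passes with probability at least $0.995$. The independent sample then differs from $[c]$ in at most $0.02m$ items in expectation. Resizing at most doubles this difference, and half of the final difference consists of missed items. The expected F1-score is at least $0.995\cdot0.96\ge0.95$.

\textbf{Any fixed mechanism fails on a random input.} Let $\M$ be $(\eps',m^{-1/2})$-DP, and let $g$ be uniform.

Consider two groups, each with at least $b$ items, whose depths differ by at most one. Permuting their union gives a neighboring input. After a uniformly random such permutation, \eqref{eq:hoeffding} shows that their selected fractions differ by more than $2\sqrt{L/b}$ with probability at most $4e^{-2L}$. By symmetry and privacy, this event has probability at most
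\[
4e^{\eps'-2L}+m^{-1/2}\le2m^{-1/2}
\]
under $\M$ itself.

Let $f_k$ be the selected fraction of anchor $k$. Anchors $k-1$ and $k$ are joined by $w$ such steps through the bridges. If $g_k=1$, they are also joined by $w$ steps through the piles. So outside at most $2Gw$ bad events,
\begin{equation}\label{eq:jumps}
|f_k-f_{k-1}|\le2w\sqrt{L/n}\ \text{ for all }k,\qquad |f_k-f_{k-1}|\le2w\sqrt{L/N}\ \text{ if }g_k=1 .
\end{equation}
Let $Y=\{k:|f_k-f_{k-1}|>2w\sqrt{L/N}\}$. This is a function of the output alone. Put $y_t=|\{k\in Y:g_k=t\}|$. By~\eqref{eq:jumps}, $y_1=0$.

Fix $t<w$. Condition on the set $I=\{k:g_k\in\{t,t+1\}\}$ and on $g$ outside $I$. All remaining choices of $g$ give inputs that are neighbors of each other. So at the cost of a factor $e^{\eps'}$ and an additive $m^{-1/2}$, we may generate $Y$ from one fixed choice, independently of $g$ on $I$. Then $y_{t+1}-y_t$ is a sum of $|Y\cap I|=y_t+y_{t+1}$ independent random signs. It exceeds $2\sqrt{L(y_t+y_{t+1})}$ with probability at most $e^{-2L}$. So in the real experiment, except with probability $2m^{-1/2}$,
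\[
\sqrt{y_{t+1}}\le\sqrt{y_t}+2\sqrt L .
\]

All the bad events together have probability at most $6Gw\,m^{-1/2}\le0.01$. Outside them, $y_t\le4Lw^2$ for all $t$, so $|Y|\le4Lw^3$. By~\eqref{eq:jumps} and the definition of $Y$,
\[
f_0-f_G\le G\cdot2w\sqrt{L/N}+4Lw^3\cdot2w\sqrt{L/n}=0.01 .
\]
At least $0.49m$ selected items lie in anchors $0$ and $G$, which have a common size of at most $m/2$. So at least $0.2425m$ of them lie in anchor $G$, and the F1-score is at most $0.515$. Its expectation over $g$ and $\M$ is at most $0.525$. Hence some good $g$ has expected F1-score at most $0.525/0.99<0.55$. \qed

\begin{thebibliography}{99}
\bibitem{AD78} R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 43, 1978.
\bibitem{AsD20} H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
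\bibitem{BU17} M. Bafna and J. Ullman. The price of selection in differential privacy. COLT, 2017.
\bibitem{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{DRo19} D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.
\bibitem{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{DR14} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{GJMR22} J. Gillenwater, M. Joseph, A. Mu\~noz Medina, and M. Ribero. A joint exponential mechanism for differentially private top-$k$. arXiv:2201.12333, 2022.
\bibitem{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
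\bibitem{LT19} J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.
\bibitem{Liu24} Y. Liu, S. Wang, Y. Liu, F. Li, and H. Chen. Unleash the power of ellipsis: Accuracy-enhanced sparse vector technique with exponential noise. arXiv:2407.20068, 2024.
\bibitem{LSL17} M. Lyu, D. Su, and N. Li. Understanding the sparse vector technique for differential privacy. \emph{PVLDB} 10, 2017.
\bibitem{MS20} R. McKenna and D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. NeurIPS, 2020.
\bibitem{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{OS15} A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. NeurIPS, 2015.
\bibitem{SL22} M. Shekelyan and G. Loukides. Differentially private top-$k$ selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.
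\bibitem{SU17} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
\bibitem{VV16} G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. STOC, 2016.
\bibitem{ZW22} Y. Zhu and Y.-X. Wang. Adaptive private-$K$-selection with adaptive $K$ and application to multi-label PATE. arXiv:2203.16100, 2022.
\end{thebibliography}

\end{document}
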